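# High Dimensional Latent Gaussian Copula Model for Mixed Data with Arbitrarily Dependent Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The latent Gaussian copula model describes binary and continuous variables through one latent correlation matrix. Fan, Liu, Ning and Zou showed that a rank-based estimator recovers this matrix entrywise at the rate $\sqrt{\log d/n}$ from $n$ independent observations. We remove the independence assumption. The latent vectors may have any joint Gaussian law, with no stationarity, mixing or nonsingularity condition. In the entrywise norm, the spectral norm and every sparse spectral norm, the unmodified estimator satisfies the Hanson–Wright bound for the sample covariance matrix of the unobserved latent vectors, up to a constant factor. For example, if the observations have correlation matrix $A$, the entrywise error is of order $(\|A\|_F\sqrt{\log d}+\|A\|_2\log d)/n$. This can be far smaller than the error of the estimated cutoffs from which the estimator is computed. A minimax lower bound shows that both terms are necessary. The main tool is a Hanson–Wright inequality for nonsmooth functions of dependent Gaussian vectors.

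**Keyword:** Dependent data, Gaussian copula, Hanson–Wright inequality, Long memory, Minimax rate, Mixed data, Rank-based statistic

## 1 Introduction

Graph estimation and principal component analysis (PCA) both start from an estimated correlation matrix. For continuous non-Gaussian data, Liu et al. (2012) and Xue and Zou (2012) obtained one from rank correlations under a Gaussian copula. Fan et al. (2017) extended this approach to binary and mixed data by treating each binary variable as a dichotomized latent variable. Their main result (Theorem 3.1 and Corollary 6.1 of the arXiv version, whose numbering we use) is that their estimator $\widehat R$ of the latent correlation matrix $\Sigma$ satisfies $\|\widehat R-\Sigma\|_{\max}\le C\sqrt{\log d/n}$ with high probability.

Later work has covered more data types and stronger norms. Entrywise bounds for ordinal, truncated and general mixed variables were given by Feng and Ning (2019), Yoon et al. (2020) and Göbler et al. (2024). Spectral or sparse spectral bounds were proved for continuous data by Mitra and Zhang (2014), Wegkamp and Zhao (2016) and Han and Liu (2017), and for signs of centered Gaussian vectors by Dirksen et al. (2022). All of these results assume independent observations.

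In applications, observations share batches, come from related individuals, or are recorded over time. For directly observed data, covariance estimation under such dependence has been studied by Zhou (2014) and Zhai et al. (2026), among others. For latent models, the closest work is that of Düker et al. (2024) on stationary count time series. They bound the error of the latent estimate in terms of the errors of the observed autocovariances and of the marginal parameters, and they obtain root-$n$ rates for latent vector autoregressions. Their argument, like that of Fan et al. (2017), cannot give a rate faster than that of the estimated cutoffs. If correlations decay like $|i-i'|^{-\alpha}$ with $\alpha<1$, that rate is only $n^{-\alpha/2}$.

In this paper we show that this loss does not occur. We allow arbitrary Gaussian dependence among the latent vectors, and measure it by a Frobenius-type coefficient $a_s$ and a spectral coefficient $b_s$. For the $s$-sparse spectral norm we prove that, with high probability,
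$$\|\widehat R-\Sigma\|_{(s)}\le C\|\Sigma\|_{(s)}\,\frac{a_s\sqrt t+b_st}{n},\qquad t=s\log(ed/s),$$
whenever the fraction is below a small constant. The conditions on $\Sigma$ and on the cutoffs are those of Fan et al. (2017), and their rate is the case of independent observations and $s=2$. Under long memory with $\alpha\ne1/2$, the entrywise rate is $\sqrt{\log d/n}+n^{-\alpha}\log d$. We also prove a matching minimax lower bound for every $s$.

The gain comes from a cancellation. A common shift of all latent vectors acts like a change of the cutoffs, so the linearization of $\widehat R$ has no component of Hermite degree one. The role of the Hermite rank is classical in limit theory (Breuer and Major, 1983; Dehling and Taqqu, 1989; Lévy-Leduc et al., 2011). Beran and Ghosh (1991) observed that estimating a location parameter can remove the leading long-memory term.

To use this cancellation in high dimensions we need an exponential inequality for discontinuous functions. The inequalities of Adamczak and Wolff (2015) require smoothness. Those of Chen et al. (2015) and Zou and Vershynin (2026) allow discontinuities but gain nothing from Hermite rank two. Huang and Tao (2026) and Milesis and Zheng (2026) use the rank to bound moments. We prove the required inequality with the drift method of Föllmer and Lehec (Lehec, 2013), applied along the covariance path of stochastic localization (Eldan, 2013).

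Section 2 recalls the estimator. Section 3 introduces the dependent model and states the upper and lower bounds. Section 4 gives consequences for graph estimation and PCA, and Section 5 discusses limitations. All proofs are in the appendix.

## 2 Background

### 2.1 Notation

We write $|v|$ for the Euclidean norm, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ for the spectral, Frobenius and entrywise norms. The $s$-sparse spectral norm of a $d\times d$ matrix is $\|Q\|_{(s)}=\max_{|S|=s}\|Q_{SS}\|_2$. Thus $\|Q\|_{(d)}=\|Q\|_2$, and $\|Q\|_{(2)}=\|Q\|_{\max}$ if $Q$ is symmetric with zero diagonal.

For a random variable $Y$, let $\|Y\|_{\psi_1}=\inf\{\nu>0:Ee^{|Y|/\nu}\le2\}$. The relative entropy between the laws of $Y$ and $Y'$ is $\mathrm{KL}(Y\|Y')$. The standard normal density and distribution function are $\phi$ and $\Phi$. Their bivariate versions with correlation $\rho$ are $\phi_2(\cdot,\cdot,\rho)$ and $\Phi_2(\cdot,\cdot,\rho)$. Positive constants $C,c$ may change from line to line, and $n,d\ge2$.

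### 2.2 Rank Based Latent Correlation Matrix Estimator

Let $Z_i\sim N_d(0,\Sigma)$, where $\Sigma$ is a correlation matrix, and let $\mathcal B$ be the set of binary coordinates. For $i=1,\dots,n$ we observe
$$X_{ij}=I(Z_{ij}>\Delta_j)\quad(j\in\mathcal B),\qquad X_{ij}=m_j(Z_{ij})\quad(j\notin\mathcal B).\tag{1}$$
The cutoffs $\Delta_j$ and the strictly increasing functions $m_j$ are unknown. We put $\Delta_j=0$ for $j\notin\mathcal B$. Kendall's tau is
$$\widehat\tau_{jk}=\frac1{n(n-1)}\sum_{i\ne i'}\operatorname{sign}(X_{ij}-X_{i'j})\operatorname{sign}(X_{ik}-X_{i'k}).$$
For independent observations its mean is $\tau_{jk}=F_{jk}(\Sigma_{jk};\Delta_j,\Delta_k)$, where (Fan et al., 2017)
$$F_{jk}(\rho;\Delta_j,\Delta_k)=\begin{cases}2\{\Phi_2(\Delta_j,\Delta_k,\rho)-\Phi(\Delta_j)\Phi(\Delta_k)\},&j,k\in\mathcal B,\\ 4\Phi_2(\Delta_j,0,\rho/\sqrt2)-2\Phi(\Delta_j),&j\in\mathcal B,\ k\notin\mathcal B,\\ (2/\pi)\arcsin\rho,&j,k\notin\mathcal B.\end{cases}$$
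The remaining case is symmetric. Each function is strictly increasing in $\rho$.

Let $\widehat\Delta_j=\Phi^{-1}(1-\bar X_j)$ for $j\in\mathcal B$, where $\bar X_j$ is the sample mean. The estimator $\widehat R$ has unit diagonal, and $\widehat R_{jk}$ solves $F_{jk}(\rho;\widehat\Delta_j,\widehat\Delta_k)=\widehat\tau_{jk}$. If there is no solution, or an estimated cutoff is infinite, $\widehat R_{jk}$ may be any number in $[-1,1]$. In all cases $|\widehat R_{jk}|\le\sqrt2$.

## 3 Latent Gaussian Copula Model for Dependent Data

### 3.1 The Model

**Definition 3.1.** The observations $X_1,\dots,X_n$ follow the *dependent latent Gaussian copula model* if (1) holds, $(Z_1,\dots,Z_n)$ is jointly Gaussian, and each $Z_i\sim N_d(0,\Sigma)$. The model is *separable* if $\operatorname{Cov}(Z_i,Z_{i'})=A_{ii'}\Sigma$ for an $n\times n$ correlation matrix $A$.

The cross-covariances are unknown, and any of the covariance matrices may be singular. To measure the dependence, fix $S\subset\{1,\dots,d\}$ and factor $\Sigma_{SS}=BB^T$, where $B$ has full column rank $q$. Then $Z_{iS}=BG_i$ with $G_i\sim N(0,I_q)$. Let $\Gamma^S$ be the covariance matrix of $(G_1,\dots,G_n)$, with blocks $\Gamma^S_{ii'}$. The number $\|\Gamma^S_{ii'}\|_2$ is the largest canonical correlation between $Z_{iS}$ and $Z_{i'S}$. Define
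$$a_s=\max_{|S|=s}\Big(\sum_{i,i'=1}^n\|\Gamma^S_{ii'}\|_2^2\Big)^{1/2},\qquad b_s=\max_{|S|=s}\|\Gamma^S\|_2,\qquad r_s(t)=\frac{a_s\sqrt t+b_st}{n}.$$
These do not depend on the choice of $B$. For independent observations, $a_s=\sqrt n$ and $b_s=1$. In the separable model, $a_s=\|A\|_F$ and $b_s=\|A\|_2$ for every $s$.

### 3.2 Theoretical Properties

We keep the two conditions of Fan et al. (2017).

(A1) There is $\delta>0$ such that $|\Sigma_{jk}|\le1-\delta$ for all distinct $j,k\in\mathcal B$.

(A2) There is $M$ such that $|\Delta_j|\le M$ for all $j\in\mathcal B$.

The analysis rests on the following inequality. For independent blocks it is Bernstein's inequality, and for quadratic $f_i$ it is a Hanson–Wright inequality.

**Proposition 3.1.** *Let $(G_1,\dots,G_N)$ be centered Gaussian with covariance $\Gamma$ and $G_i\sim N(0,I_{q_i})$. Put $D_i=\|(\Gamma^2)_{ii}\|_2$. Let $f_i$ be Borel functions with*
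$$\|f_i(G_i)\|_{\psi_1}\le\nu,\qquad Ef_i(G_i)=0,\qquad E\{G_if_i(G_i)\}=0.$$
*Then for every $x>0$, with probability at least $1-4e^{-x}$,*
$$\Big|\sum_if_i(G_i)\Big|\le C\nu\Big\{\Big(x\sum_iD_i\Big)^{1/2}+\|\Gamma\|_2\,x\Big\},$$
*where $C$ is an absolute constant.*

Since $\Gamma$ may be singular, the proposition applies to the array of all pairs of observations, and hence to U-statistics. For a $q\times q$ matrix $K$ with $\|K\|_2\le1/2$, let $P_K$ and $E_K$ refer to the law $N(0,J_K)$ on $\mathbb R^{2q}$, where
$$J_K=\begin{pmatrix}I_q&K\\K^T&I_q\end{pmatrix}.$$

**Lemma 3.1.** *Let $G_1,\dots,G_n\sim N(0,I_q)$ be jointly Gaussian with covariance $\Gamma$, where $\sum_{i,i'}\|\Gamma_{ii'}\|_2^2\le a^2$ and $\|\Gamma\|_2\le b$. Suppose that $h:\mathbb R^{2q}\to\mathbb R$ satisfies, for some $\nu>0$ and $s\ge1$:*

*(i) $E_0h=0$, and $\|h\|_{\psi_1}\le\nu$ under every $P_K$;*

*(ii) $h(x,x')=\sum_lh_l(\Pi_lx,\Pi_lx')$ is a finite sum, where each $\Pi_l$ has one or two orthonormal rows and $\sum_l\sup|h_l|\le\nu s$.*

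*Put $\lambda_0=E_0\{y\,h(y)\}\in\mathbb R^{2q}$ and $U_n(h)=\{n(n-1)\}^{-1}\sum_{i\ne i'}h(G_i,G_{i'})$. If $t\ge s$ and $r=(a\sqrt t+bt)/n\le1$, then with probability at least $1-6e^{-t}$,*
$$|U_n(h)|\le C\big(\nu r+|\lambda_0|\sqrt r\big)\le C'\nu\sqrt r,$$
*where $C,C'$ are absolute constants.*

Our main result is the following.

**Theorem 3.1.** *Assume the model of Definition 3.1 and Conditions (A1) and (A2). There are constants $C,c$, depending only on $(\delta,M)$, such that for all $2\le s\le d$ and $t\ge s\log(ed/s)$ with $r_s(t)\le c$,*
$$P\Big(\|\widehat R-\Sigma\|_{(s)}>C\,\|\Sigma\|_{(s)}\,\frac{a_s\sqrt t+b_st}{n}\Big)\le e^{-t}.$$

This is the bound that the Hanson–Wright inequality and a net argument give for $n^{-1}\sum_iZ_iZ_i^T$, which requires the latent vectors. The case $s=2$ gives the entrywise bound with no restriction on the sample size.

**Corollary 3.1.** *In the model of Definition 3.1, under (A1) and (A2), with probability at least $1-d^{-1}$,*
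$$\|\widehat R-\Sigma\|_{\max}\le\epsilon_n:=C\,\frac{a_2\sqrt{\log d}+b_2\log d}{n}.$$

Three examples illustrate these results.

*Independent observations.* Since the entrywise error is always bounded, Corollary 3.1 returns the rate $\sqrt{\log d/n}$ of Fan et al. (2017). Theorem 3.1 strengthens it to $\|\Sigma\|_{(s)}\sqrt{s\log(ed/s)/n}$ in the $s$-sparse spectral norm.

*Batches.* Take a separable model with independent batches of size $m$ and correlation $\theta\ge0$ within a batch. The entrywise error is at most a constant times
$$\sqrt{(1+m\theta^2)\log d/n}+m\theta\log d/n.$$
The variance of $\bar X_j$ is inflated by a factor of order $1+m\theta$, whereas the first term here involves only $1+m\theta^2$.

*Long memory.* Suppose that $\|\Gamma^S_{ii'}\|_2\le C(1+|i-i'|)^{-\alpha}$ for $|S|=2$, with $0<\alpha<1$ and $\alpha\neq1/2$. Then $a_2\le Cn^{1-\min(\alpha,1/2)}$ and $b_2\le Cn^{1-\alpha}$, so
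$$\|\widehat R-\Sigma\|_{\max}\le C\big(\sqrt{\log d/n}+n^{-\alpha}\log d\big).$$
For $\alpha>1/2$ and $\log d\le n^{2\alpha-1}$, the rate for independent data is retained, although the correlations need not be summable.

### 3.3 Minimax Lower Bound

Let $\mathcal P_s(a,b)$ be the class of separable models in which all coordinates are binary with cutoff zero, and
$$\|A\|_F\le a,\qquad\|A\|_2\le b,\qquad\|\Sigma-I_d\|_{(s)}\le1/2.$$
Conditions (A1) and (A2) hold throughout this class. Every correlation matrix $A$ satisfies $\sqrt n\le\|A\|_F\le n$ and $\|A\|_F^2/n\le\|A\|_2\le\|A\|_F$. The next theorem covers this whole range, apart from a factor $\sqrt2$ at the lower end.

**Theorem 3.2.** *Let $\sqrt{2n}\le a\le n$, $a^2/n\le b\le a$, $2\le s\le d$ and $t=s\log(ed/s)$. For an absolute constant $c>0$,*
$$\inf_{\widetilde\Sigma}\ \sup_{P\in\mathcal P_s(a,b)}P\Big(\|\widetilde\Sigma-\Sigma\|_{(s)}\ge c\min\Big\{1,\frac{a\sqrt t+bt}{n}\Big\}\Big)\ge c,$$
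*where the infimum is over all estimators.*

Thus $\min\{1,(a\sqrt t+bt)/n\}$ is the minimax rate. When it is below a small constant, $\widehat R$ attains it without knowledge of $a$, $b$ or $s$. Otherwise the trivial estimator $I_d$ attains it.

## 4 Latent Graph Structure Learning and Principal Component Analysis

Suppose first that $\Omega=\Sigma^{-1}$ exists. The CLIME estimator $\widehat\Omega$ (Cai et al., 2011) minimizes $\sum_{j,k}|\Theta_{jk}|$ subject to $\|\widehat R\Theta-I_d\|_{\max}\le\lambda$. It is then symmetrized by keeping, in each pair of entries, the one of smaller magnitude.

**Corollary 4.1.** *Under the conditions of Corollary 3.1, suppose that every column of $\Omega$ has $\ell_1$ norm at most $K$, and take $\lambda\ge K\epsilon_n$. With probability at least $1-d^{-1}$, $\|\widehat\Omega-\Omega\|_{\max}\le2K\lambda$. On this event, if all nonzero entries of $\Omega$ exceed $4K\lambda$ in magnitude, the entries with $|\widehat\Omega_{jk}|>2K\lambda$ give the latent graph and its signs.*

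For PCA, let $\lambda_1>\lambda_2$ be the two largest eigenvalues of $\Sigma$, and suppose that the leading eigenvector $v_1$ has at most $k$ nonzero entries. Let $\widehat v_1$ maximize $v^T\widehat Rv$ over unit vectors with at most $k$ nonzero entries.

**Corollary 4.2.** *Under the conditions of Theorem 3.1 with $s=\min(2k,d)$, with probability at least $1-e^{-t}$,*
$$|\sin\angle(\widehat v_1,v_1)|\le\frac{C\lambda_1}{\lambda_1-\lambda_2}\,r_s(t).$$

For independent data with bounded $\lambda_1$ and a fixed eigengap, this gives $\sqrt{k\log(ed/k)/n}$, the order for observed Gaussian data (Vu and Lei, 2012). Theorem 5.1 of Fan et al. (2017) gives $k\sqrt{\log d/n}$.

## 5 Discussion

We have shown that dichotomization and unknown marginal transformations cost only a constant factor relative to the Hanson–Wright bound, under any Gaussian dependence among the observations. The estimator needs no adjustment for the dependence, although tuning parameters such as $\lambda$ should reflect its strength.

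The results have three limitations. Joint Gaussianity of the latent array is essential to the proof. The constants depend on $\delta$ and $M$, as they do in Fan et al. (2017). Finally, Theorem 3.2 is a worst-case statement with $A$ unknown, so a faster rate may be possible when $A$ is known or has a parametric form.

## A Appendix

### A.1 Results from the Literature

We use the following facts.

**(R1)** (Lehec, 2013, Proposition 1.) Let $W$ be a standard Brownian motion on a filtered space, and let $v$ be progressively measurable. The law of $W+\int_0^\cdot v_t\,dt$ has relative entropy at most $\frac12E\int_0^\infty|v_t|^2dt$ with respect to Wiener measure.

**(R2)** (Föllmer's theorem; Lehec, 2013, Theorem 2.) Every law that is absolutely continuous with respect to Wiener measure has such a representation, on the canonical path space, with equality in (R1).

**(R3)** (Chen et al., 2015, Theorem 1(i).) If $\xi\sim N(0,T)$ and $T\preceq p\operatorname{diag}(T)$, then $E\prod_jg_j(\xi_j)\le\prod_j\{Eg_j(\xi_j)^p\}^{1/p}$ for nonnegative Borel functions $g_j$.

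**(R4)** (Gaussian Poincaré inequality; Pisier, 1986.) If $\xi\sim N(0,T)$, $g$ is smooth and $p\in\{2,4\}$, then $\|g(\xi)-Eg(\xi)\|_{L^p}\le C\|T\|_2^{1/2}\,\big\||\nabla g(\xi)|\big\|_{L^p}$ with $C$ absolute.

**(R5)** (Hanson–Wright inequality; Rudelson and Vershynin, 2013.) If $\xi$ is standard Gaussian, then $|\xi^TQ\xi-\operatorname{Tr}Q|\le C(\|Q\|_F\sqrt x+\|Q\|_2x)$ with probability at least $1-2e^{-x}$.

**(R6)** (Entropy inequality.) For $g\ge0$, $Eg(Y)\le\mathrm{KL}(Y\|Y')+\log Ee^{g(Y')}$.

### A.2 Proof of Proposition 3.1

In this subsection $t$ denotes time and all constants are absolute. Put $b=\|\Gamma\|_2$ and $L_t=\Gamma(I+t\Gamma)^{-1}$. Then
$$\dot L_t=-L_t^2,\qquad\Gamma-L_t=tL_t\Gamma\preceq t\Gamma^2,\qquad\|L_t\|_2=(t+1/b)^{-1}.\tag{2}$$
Let $W$ be a standard Brownian motion for a filtration $(\mathcal F_t)$ on the canonical path space. We realize $G\sim N(0,\Gamma)$ as
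$$G=\int_0^\infty L_t\,dW_t=\int_0^\infty L_t^2W_t\,dt.$$
The last expression is defined path by path. Adding $\int_0^\cdot v_t\,dt$ to $W$, with $v\in L^2$, adds $\int_0^\infty L_tv_t\,dt$ to $G$. The following lemma bounds the effect of a drift on one block.

**Lemma A.1.** *Fix $i$. Suppose that $Ee^{|f(G_i)|}\le2$ and that $f(G_i)$ is orthogonal to all polynomials in $G_i$ of degree at most two. Let $u$ be progressively measurable with values in $\mathbb R^{q_i}$, and let $\mathcal E=E\int_0^\infty(t+1/b)^2|u_t|^2dt<\infty$. Then*
$$Ef\Big(G_i+\int_0^\infty u_t\,dt\Big)\le C\eta,\qquad\eta:=\sqrt{D_i\mathcal E}+b\mathcal E.$$

*Proof.* Let $\Pi$ be the coordinate map onto block $i$. Write $D=D_i$, so that $1\le D\le b$, and put $t_0=1/(2D)$. Define
$$H_t=\Pi\int_0^tL_s\,dW_s,\quad V_t=\Pi L_t\Pi^T,\quad U_t=\int_0^tu_s\,ds,\quad\ell_t=\int_0^t|u_s|\,ds.$$
Given $\mathcal F_t$, $G_i\sim N(H_t,V_t)$. By (2),
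$$\operatorname{Cov}(H_t)=I-V_t\preceq tD\,I,\qquad\text{so}\quad V_t\succeq I/2\ \text{ for }t\le t_0.\tag{3}$$
By Cauchy–Schwarz, $E(\ell_\infty-\ell_\sigma)^2\le\mathcal E/(\sigma+1/b)$ for each fixed $\sigma\ge0$. Put $Y_1=G_i+U_{t_0}$ and $Y_2=G_i+U_\infty$.

*Step 1: entropy bounds.* Fix $\sigma\ge0$, and for $t\ge\sigma$ set
$$v_t=t\,\Gamma\Pi^Tu_t+L_t\Pi^T(U_t-U_\sigma).$$
By (2), $\Pi L_tv_t=\frac{d}{dt}\{(I-V_t)(U_t-U_\sigma)\}$. Hence $\Pi\int_\sigma^\infty L_tv_t\,dt=U_\infty-U_\sigma$.

The first term of $v_t$ has squared norm at most $Dt^2|u_t|^2$. For the second, Minkowski's inequality and $\int_s^\infty L_t^2dt=L_s$ give
$$\Big(\int_\sigma^\infty|L_t\Pi^T(U_t-U_\sigma)|^2dt\Big)^{1/2}\le\int_\sigma^\infty(u_s^TV_su_s)^{1/2}ds\le\ell_\infty-\ell_\sigma.$$
Therefore $\frac12E\int_\sigma^\infty|v_t|^2dt\le D\mathcal E+\mathcal E/(\sigma+1/b)$.

Apply (R1) with $\sigma=0$, once to $u$ and once to $u_tI(t\le t_0)$. Then apply it with $\sigma=t_0$, conditionally on $\mathcal F_{t_0}$, to the increments of $W$ after $t_0$. Data processing and convexity of relative entropy yield
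$$\mathrm{KL}(Y_1\|G_i)\le2b\mathcal E,\qquad\mathrm{KL}(Y_2\|G_i)\le2b\mathcal E,\qquad\mathrm{KL}(Y_2\|Y_1)\le3D\mathcal E.\tag{4}$$

*Step 2: the drift after $t_0$.* The lemma is trivial if $\eta=0$. By (4) and (R6), $E|f(Y_l)|\le2\eta+\log2$ for $l=1,2$, which proves the lemma if $\eta\ge1/e$. Otherwise put $m=2\log(1/\eta)$, $f^\flat=fI(|f|\le m)$ and $f^\sharp=f-f^\flat$. Since $(f^\flat)^2/(2m)\le|f|/2$ and $e^y\le1+ye^y$,
$$Ee^{|f^\sharp(G_i)|/2}\le1+2e^{-m/2}=1+2\eta,\qquad Ee^{f^\flat(G_i)^2/(2m)}\le1+C/m.$$
Thus (R6) gives $E|f^\sharp(Y_l)|\le8\eta$ and $Ef^\flat(Y_l)^2\le4m\eta+C\le C$.

Let $\pi_l$ be the density of $Y_l$. By Cauchy–Schwarz and $\int(\sqrt{\pi_2}-\sqrt{\pi_1})^2\le\mathrm{KL}(Y_2\|Y_1)$,
$$|Ef^\flat(Y_2)-Ef^\flat(Y_1)|\le\{2Ef^\flat(Y_1)^2+2Ef^\flat(Y_2)^2\}^{1/2}\sqrt{3D\mathcal E}\le C\eta.$$
Hence $Ef(Y_2)\le Ef(Y_1)+C\eta$. It remains to show that $Ef(Y_1)\le C\eta$.

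*Step 3: smoothing estimates.* For $t\le t_0$, with $\xi$ standard Gaussian, put
$$g_t(z)=Ef(z+V_t^{1/2}\xi),\qquad\Lambda_t=E\big(e^{|f(G_i)|/4}\mid\mathcal F_t\big)\ge1.$$
Gaussian integration by parts, Bessel's inequality for Hermite polynomials and (3) give, for $k\le3$,
$$\|\nabla^kg_t(H_t)\|_F^2\le2^kk!\,E\{f(G_i)^2\mid\mathcal F_t\}.\tag{5}$$
By the orthogonality assumption, $E\nabla^kg_t(H_t)=\nabla_y^kEf(G_i+y)|_{y=0}=0$ for $k\le2$. Two applications of (R4), followed by (5), give $E|\nabla g_t(H_t)|^2\le C(tD)^2$.

Inequality (5) also holds with $e^{|f|/4}$ in place of $f$, and this function has fourth moment at most 2. So (R4) with $p=4$ gives $E(\Lambda_t-E\Lambda_t)^4\le C(tD)^2$. Setting $\zeta_t=|\nabla g_t(H_t)|+(\Lambda_t-E\Lambda_t)^2$, we obtain
$$E\zeta_t^2\le C(tD)^2,\qquad\Lambda_t\le3+\zeta_t.\tag{6}$$
Next,
$$g_t(z+y)=E\big[f(z+V_t^{1/2}\xi)\exp\{\xi^TV_t^{-1/2}y-y^TV_t^{-1}y/2\}\big].$$
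For $|y|\le1$, the exponential factor and its second derivative in any unit direction of $y$ have bounded $L^2$ norms. Also $E\{f(G_i)^2\mid\mathcal F_t\}^{1/2}\le C\Lambda_t$. Consequently, for all $|y|\le1$,
$$|g_t(H_t+y)|+\|\nabla^2g_t(H_t+y)\|_2\le C\Lambda_t,\qquad|\nabla g_t(H_t+y)|\le C(|y|+\zeta_t).\tag{7}$$
The second bound follows from the first and (6). Finally, by (6) and Cauchy–Schwarz,
$$E\int_0^{t_0}(\ell_t+\zeta_t)|u_t|\,dt\le\tfrac12E\ell_\infty^2+\Big(\mathcal E\int_0^{t_0}t^{-2}E\zeta_t^2\,dt\Big)^{1/2}\le C\eta.\tag{8}$$

*Step 4: the drift before $t_0$.* For $\theta\in[1/2,1]$, let $\sigma=\sigma_\theta=t_0\wedge\inf\{t:\ell_t\ge\theta\}$ and $\mathcal A_\theta=\{\sigma_\theta<t_0\}$. Up to time $\sigma$ we have $|U_t|\le\ell_t\le1$.

The function $g$ satisfies $\partial_tg_t=\frac12\operatorname{Tr}(\dot V_t\nabla^2g_t)$ and $g_0(0)=0$, while $d\langle H\rangle_t=-\dot V_t\,dt$. Itô's formula, (7) and (8) give
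$$Eg_\sigma(H_\sigma+U_\sigma)=E\int_0^\sigma\nabla g_t(H_t+U_t)^Tu_t\,dt\le C\eta.$$
The stochastic integral has mean zero because its integrand is square integrable by (6) and (7).

Outside $\mathcal A_\theta$, $g_\sigma(H_\sigma+U_\sigma)=E\{f(Y_1)\mid\mathcal F_{t_0}\}$. Using (7) on $\mathcal A_\theta$, we get
$$Ef(Y_1)\le C\eta+CE\{\Lambda_\sigma I(\mathcal A_\theta)\}+E\{|f(Y_1)|I(\mathcal A_\theta)\}.$$
Given $\mathcal F_{t_0}$, $Y_1$ is a translate of $G_i$, with relative entropy at most $|U_{t_0}|^2$ by (3). So (R6) gives $E\{|f(Y_1)|\mid\mathcal F_{t_0}\}\le4\ell_\infty^2+4\Lambda_{t_0}$. By optional stopping, $E\{\Lambda_{t_0}I(\mathcal A_\theta)\}=E\{\Lambda_\sigma I(\mathcal A_\theta)\}$. Hence
$$Ef(Y_1)\le C\eta+CE\{\Lambda_{\sigma_\theta}I(\mathcal A_\theta)\}.$$
We average this over $\theta$. The substitution $\theta=\ell_t$ and (6) give
$$\int_{1/2}^1\Lambda_{\sigma_\theta}I(\mathcal A_\theta)\,d\theta=\int_0^{t_0}\Lambda_tI(\tfrac12\le\ell_t\le1)|u_t|\,dt\le\int_0^{t_0}(6\ell_t+\zeta_t)|u_t|\,dt.$$
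By (8) its expectation is at most $C\eta$. □

*Proof of Proposition 3.1.* By scaling, take $\nu=1$. Write $f_i(y)=(y^TQ_iy-\operatorname{Tr}Q_i)+\tilde f_i(y)$, where the first term, with $Q_i$ symmetric, is the Hermite component of degree two. Then $2\|Q_i\|_F^2\le Ef_i(G_i)^2\le C$. By (R5) the first term has $\psi_1$ norm at most $C$, and therefore so does $\tilde f_i(G_i)$.

Let $Q$ be block diagonal with blocks $Q_i$. Then $\|\Gamma^{1/2}Q\Gamma^{1/2}\|_2\le Cb$ and
$$\|\Gamma^{1/2}Q\Gamma^{1/2}\|_F^2\le\operatorname{Tr}(Q\Gamma^2Q)=\sum_i\operatorname{Tr}\{Q_i(\Gamma^2)_{ii}Q_i\}\le C\sum_iD_i.$$
So (R5) gives the required bound for the sum of the quadratic terms, with probability at least $1-2e^{-x}$.

Now suppose that the event $\{\sum_i\tilde f_i(G_i)>z\}$ has probability $e^{-k}>0$. Wiener measure conditioned on this event has relative entropy $k$. By (R2), the conditional law of $G$ is the law of $\int L_t\,dW_t+\int L_tv_t\,dt$, for some Brownian motion $W$ and some $v$ with $E\int|v_t|^2dt=2k$.

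Let $u_{i,t}$ be block $i$ of $L_tv_t$, and let $\mathcal E_i$ be the corresponding quantity in Lemma A.1. By (2), $\sum_i\mathcal E_i\le2k$. Applying the lemma to each $\tilde f_i/C$ gives
$$z\le C\sum_i\big(\sqrt{D_i\mathcal E_i}+b\mathcal E_i\big)\le C_1\Big\{\Big(k\sum_iD_i\Big)^{1/2}+bk\Big\}.$$
For $z=C_1\{(x\sum_iD_i)^{1/2}+bx\}$ this forces $k\ge x$. The same argument applies to $-\tilde f_i$. □

### A.3 Proof of Lemma 3.1

*Proof.* *Step 1: the mean and linear part of a dependent pair.* Put
$$\theta(K)=E_Kh,\qquad\lambda(K)=\nabla_\mu E_Kh(\cdot+\mu)\big|_{\mu=0}=J_K^{-1}E_K\{y\,h(y)\}.$$
Under $P_K$, the projection of $h$ onto affine functions is $\theta(K)+\lambda(K)^Ty$. By (i) and Bessel's inequality, $|\theta(K)|+|\lambda(K)|\le C\nu$. In particular $|\lambda_0|\le C\nu$. We claim that
$$|\theta(K)|+|\lambda(K)-\lambda_0|\le C\nu\sqrt s\,\|K\|_2.\tag{9}$$

Fix $K_0$ with $\|K_0\|_2=1$, and let $\omega(z)=(\theta(zK_0),\lambda(zK_0))$ for $0\le z\le1/2$. The term $h_l$ contributes to $\omega$ its integrals against a Gaussian density in dimension at most four and against the gradient of that density in the mean. The latter integral is mapped isometrically into $\mathbb R^{2q}$. The covariance matrix of the density is $J_{z\Pi_lK_0\Pi_l^T}$, whose eigenvalues lie in $[1/2,3/2]$. Differentiating the density twice in $z$ and using (ii), we get $|\omega''|\le C\nu s$.

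Taylor's formula at $z_0=1/(2\sqrt s)$, together with $|\omega|\le C\nu$, gives $|\omega'(0)|\le C\nu\sqrt s$. Hence $|\omega'|\le C\nu\sqrt s$ on $[0,z_0]$, which proves (9) for $\|K\|_2\le z_0$. For larger $\|K\|_2$, (9) follows from $|\omega|\le C\nu$.

*Step 2: strongly correlated pairs.* At most $4a^2$ pairs have $\|\Gamma_{ii'}\|_2>1/2$. Since $|h|\le\nu s$ and $a\sqrt s/n\le r$, these pairs contribute at most $8\nu r^2$ to $|U_n(h)|$.

*Step 3: the other pairs.* For each remaining ordered pair, the vector $\widetilde G_{ii'}=J_{\Gamma_{ii'}}^{-1/2}(G_i,G_{i'})$ is standard Gaussian, and
$$h(G_i,G_{i'})=\theta(\Gamma_{ii'})+\lambda(\Gamma_{ii'})^T(G_i,G_{i'})+f_{ii'}(\widetilde G_{ii'}).\tag{10}$$
Here $f_{ii'}$ is orthogonal to affine functions and has $\psi_1$ norm at most $C\nu$.

The array $(\widetilde G_{ii'})$ equals $\mathcal TG$ for a linear map with $\|\mathcal T\|_2^2\le4n$. Its covariance $\widetilde\Gamma=\mathcal T\Gamma\mathcal T^T$ therefore satisfies $\|\widetilde\Gamma\|_2\le4nb$ and $\widetilde\Gamma^2\preceq4n\,\mathcal T\Gamma^2\mathcal T^T$. So the diagonal block of $\widetilde\Gamma^2$ indexed by $(i,i')$ has norm at most $8n(D_i+D_{i'})$. Since $\sum_iD_i\le a^2$, these norms sum to at most $16n^2a^2$.

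We now sum the three terms of (10) over these pairs.

- By (9) and Cauchy–Schwarz, the constants sum to at most $C\nu\sqrt s\,na\le Cn^2\nu r$ in absolute value.
- By (9), the linear terms sum to a centered Gaussian variable with variance at most $Cnb(n^2|\lambda_0|^2+\nu^2sa^2)$. With probability at least $1-2e^{-t}$, its absolute value is at most $Cn^2\sqrt r\,(|\lambda_0|+\nu r)$.
- By Proposition 3.1, with probability at least $1-4e^{-t}$, the last terms sum to at most $C\nu(na\sqrt t+nbt)=Cn^2\nu r$ in absolute value.

Dividing by $n(n-1)$ completes the proof. □

### A.4 Proof of Theorem 3.1

*Proof.* Constants, including those in $O(\cdot)$, now depend only on $(\delta,M)$. As in the analyses of continuous data by Mitra and Zhang (2014) and Wegkamp and Zhao (2016), we linearize the inverse of $F_{jk}$ and bound the remainder separately.

Put $\kappa=\|\Sigma\|_{(s)}\ge1$ and $r=r_s(t)$. Fix $S$ with $|S|=s$, and let all indices $j,k$ range over $S$. Since $\Sigma_{SS}^2\preceq\kappa\Sigma_{SS}$,
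$$\max_j\sum_k\Sigma_{jk}^2\le\kappa,\qquad\text{and hence}\qquad\|(\Sigma_{jk}^2)_{j,k}\|_2\le\kappa.\tag{11}$$

With $B$ as in Section 3.1, write $z=Bx$ and $z'=Bx'$, and define the following functions of $(x,x')$. For $j\in\mathcal B$, let $p_j=1-\Phi(\Delta_j)$ and
$$\varepsilon_j=I(z_j>\Delta_j)-I(z'_j>\Delta_j),\qquad T_j=\tfrac12\{I(z_j>\Delta_j)+I(z_j'>\Delta_j)\}-p_j.$$
For $j\notin\mathcal B$, let $\varepsilon_j=\operatorname{sign}(z_j-z_j')$ and $T_j=p_j=0$. For $j\ne k$ put
$$e_{jk}=\widehat\tau_{jk}-\tau_{jk}=U_n(\varepsilon_j\varepsilon_k-\tau_{jk}),\qquad e_j=U_n(T_j).$$
Here $\tau_{jk}=E_0\varepsilon_j\varepsilon_k=F_{jk}(\Sigma_{jk};\Delta_j,\Delta_k)$, and $e_j=\bar X_j-p_j$ for $j\in\mathcal B$.

*Step 1: linearization.* Let $\Psi_{jk}(\tau,p,p')$ be the solution $\rho$ of $F_{jk}\{\rho;\Phi^{-1}(1-p),\Phi^{-1}(1-p')\}=\tau$. Arguments belonging to continuous coordinates are ignored. For two continuous coordinates, $\Psi_{jk}=\sin(\pi\tau/2)$.

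In the other cases the identity $\partial_\rho\Phi_2=\phi_2$ shows that $\partial_\rho F_{jk}$ equals $2\phi_2(\Delta_j,\Delta_k,\rho)$ for a binary pair and $2\sqrt2\,\phi_2(\Delta_j,0,\rho/\sqrt2)$ for a mixed pair. Restrict the cutoffs to $[-M-1,M+1]$, and restrict $|\rho|$ to be at most $1-\delta/2$ and $5/4$ respectively. On this compact set, $F_{jk}$ is smooth and $\partial_\rho F_{jk}\ge c$. Hence $\Psi_{jk}$ has bounded derivatives up to order three on the corresponding region, and this region contains a ball of radius $c$ about $(\tau_{jk},p_j,p_k)$.

For fixed $(p,p')$ the region is an interval in $\tau$ containing zero, and $\Psi_{jk}(0,p,p')=0$. So the second derivatives of $\Psi_{jk}$ in $(p,p')$ are $O(|\tau|)$. Also $|\tau_{jk}|\le C|\Sigma_{jk}|$.

Let $(w_{jk},\beta_{jk},\beta_{kj})$ be the gradient of $\Psi_{jk}$ at $(\tau_{jk},p_j,p_k)$, and put
$$\chi_{jk}=w_{jk}(\varepsilon_j\varepsilon_k-\tau_{jk})+\beta_{jk}T_j+\beta_{kj}T_k.$$
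If $|e_{jk}|$, $|e_j|$ and $|e_k|$ are below a small constant, Taylor's formula gives $\widehat R_{jk}-\Sigma_{jk}=U_n(\chi_{jk})+N_{jk}$, where
$$|N_{jk}|\le C\big\{e_{jk}^2+|e_{jk}|(|e_j|+|e_k|)+|\Sigma_{jk}|(e_j^2+e_k^2)\big\}.\tag{12}$$

Put $\gamma_j=\sqrt2\,\phi(\Delta_j)$ for $j\in\mathcal B$ and $\gamma_j=\sqrt{2/\pi}$ otherwise. For all three types of pair, $\partial_\rho F_{jk}=\gamma_j\gamma_k(1+\Delta_j\Delta_k\rho)+O(\rho^2)$ near $\rho=0$. For $j\in\mathcal B$, we also have $\partial_{\Delta_j}F_{jk}=-\Delta_j\gamma_j\gamma_k\rho+O(\rho^2)$. The coefficients $w_{jk}$ and $\beta_{jk}$ are bounded, so implicit differentiation gives, uniformly over the admissible values of $\Sigma_{jk}$,
$$w_{jk}=\frac{1-\Delta_j\Delta_k\Sigma_{jk}}{\gamma_j\gamma_k}+O(\Sigma_{jk}^2),\qquad\beta_{jk}=-\frac{\Delta_j}{\phi(\Delta_j)}\Sigma_{jk}+O(\Sigma_{jk}^2).\tag{13}$$

*Step 2: the cancellation.* Let $E^\mu$ denote expectation when $x,x'$ are independent $N(\mu,I_q)$ vectors. This shift leaves the continuous signs unchanged and replaces each binary cutoff by $\Delta_j-(B\mu)_j$. Hence, for all small $\mu$,
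$$\Psi_{jk}\big(E^\mu\varepsilon_j\varepsilon_k,\ p_j+E^\mu T_j,\ p_k+E^\mu T_k\big)=\Sigma_{jk}.$$
Differentiating at $\mu=0$ gives $E_0\{(x+x')\chi_{jk}\}=0$. Since $\chi_{jk}$ is symmetric in $(x,x')$,
$$E_0(x\chi_{jk})=E_0(x'\chi_{jk})=0.\tag{14}$$

*Step 3: norms of the kernels.* Under $P_K$, both $z$ and $z'$ have covariance $\Sigma_{SS}$, and the covariance of $z-z'$ lies between $\Sigma_{SS}$ and $3\Sigma_{SS}$. So (R3) applies with $p=3\kappa$ to each of these three vectors. If $\xi$ is one of them and the variables $\varphi_j(\xi_j)\in[-1,1]$ are centered, (R3) and Hoeffding's lemma give
$$E\exp\Big\{\sum_jv_j\varphi_j(\xi_j)\Big\}\le e^{3\kappa|v|^2/2}\qquad(v\in\mathbb R^S).$$
Each of $\sum_jv_j\varepsilon_j$ and $\sum_jv_jT_j$ is a combination of at most three such sums. Both are therefore sub-Gaussian with parameter $C\sqrt\kappa\,|v|$ under every $P_K$.

For a unit vector $v$, let $h_v=\sum_{j\ne k}v_jv_k\chi_{jk}$, and substitute (13). The terms linear in $\Sigma_{jk}$ give bilinear forms of $\Sigma_{SS}-I$, evaluated at vectors with coordinates $O(|v_j|)$. These are $O(\kappa)$ pointwise. By (11), so are the contributions of the terms $O(\Sigma_{jk}^2)$. Thus, pointwise,
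$$\sum_{j\ne k}v_jv_kw_{jk}\varepsilon_j\varepsilon_k=\Big(\sum_j\frac{v_j\varepsilon_j}{\gamma_j}\Big)^2+O(\kappa),\qquad\sum_{j\ne k}v_jv_k\beta_{jk}T_j=O(\kappa).$$
The constant $\sum_{j\ne k}v_jv_kw_{jk}\tau_{jk}$ is the $P_0$-mean of the first expression, so it is also $O(\kappa)$. It follows that $\|h_v\|_{\psi_1}\le C\kappa$ under every $P_K$.

Each summand of $h_v$ is bounded by $C|v_jv_k|$ and depends on $x,x'$ only through rows $j$ and $k$ of $B$. Also $\sum_j|v_j|\le\sqrt s$. Hence Lemma 3.1 applies to the following kernels:

- $T_j$ and $\varepsilon_j\varepsilon_k-\tau_{jk}$, with $\nu=C$;
- $\sum_jv_jT_j$ and, for each $j$, $\sum_{k\ne j}v_k(\varepsilon_j\varepsilon_k-\tau_{jk})$, with $\nu=C\sqrt\kappa$, using $|\varepsilon_j|\le1$;
- $h_v$, with $\nu=C\kappa$ and, by (14), $\lambda_0=0$.

*Step 4: conclusion.* Let $v$ run over a $1/4$-net of the unit sphere with at most $9^s$ points, and let $S$ run over all $\binom ds\le e^t$ subsets. Since $t\ge s\ge2$, there are at most $e^{4t}$ kernels in total. Apply Lemma 3.1 at level $6t$, which is allowed if $r\le1/6$. With probability at least $1-6e^{-2t}\ge1-e^{-t}$, for every $S$,
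$$\max_je_j^2+\max_{j\ne k}e_{jk}^2\le Cr,\qquad\sum_je_j^2+\max_j\sum_{k\ne j}e_{jk}^2\le C\kappa r,\qquad\big\|\big(U_n(\chi_{jk})\big)_{j,k}\big\|_2\le C\kappa r,$$
where diagonal entries are set to zero. If $c$ is small, the first bound makes (12) applicable.

The symmetric matrix $(e_{jk}^2)$ has spectral norm at most its largest row sum, which is at most $C\kappa r$. For the other terms of (12) we use the Frobenius norm and (11):
$$\sum_{j\ne k}e_j^2e_{jk}^2\le(C\kappa r)^2,\qquad\sum_{j\ne k}\Sigma_{jk}^2e_j^4\le\kappa\,\max_je_j^2\sum_je_j^2\le(C\kappa r)^2.$$
Entrywise domination by a nonnegative matrix implies domination in spectral norm, so $\|(N_{jk})\|_2\le C\kappa r$. Therefore $\|(\widehat R-\Sigma)_{SS}\|_2\le C\kappa r$ for every $S$. □

### A.5 Proof of Theorem 3.2

*Proof.* It suffices to prove the bound separately with $\min(1,a\sqrt t/n)$ and with $\min(1,bt/n)$.

*The first term.* Put $m=\lfloor a^2/n\rfloor$, and split the sample into $n'=\lceil n/m\rceil\le4n^2/a^2$ groups of size at most $m$. Let the latent vectors be equal within groups and independent across groups. Then $\|A\|_2\le m\le b$ and $\|A\|_F^2\le nm\le a^2$.

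Let $\mathcal V$ be the set of vectors with $s$ entries equal to $\pm s^{-1/2}$ and all other entries zero. For fixed $v\in\mathcal V$ and uniformly random $v'\in\mathcal V$, Hoeffding's inequality and a union bound on the overlap of the supports give
$$P(|v^Tv'|>1/2)\le\min\{2e^{-s/8},\,2^s(s/d)^{s/2}\}\le2e^{-ct}.$$
So $\mathcal V$ contains at least $\max(2,e^{ct}/2)$ vectors whose pairwise inner products are at most $1/2$ in magnitude.

For these vectors and $\theta\le1/2$, put $\Sigma_v=I_d+\theta\{vv^T-\operatorname{diag}(vv^T)\}$. The resulting models lie in $\mathcal P_s(a,b)$. For $v\ne v'$,
$$\|\Sigma_v-\Sigma_{v'}\|_{(s)}\ge v^T(\Sigma_v-\Sigma_{v'})v\ge\theta\{1-1/s-(v^Tv')^2\}\ge\theta/4.$$
The data are a function of $n'$ independent $N(0,\Sigma_v)$ vectors, so their relative entropy from the model with $\Sigma=I_d$ is at most $n'\theta^2/2$. Take $\theta=c\min(1,\sqrt{t/n'})$ with $c$ small. Fano's inequality gives the claim when $t$ exceeds a large constant, and Le Cam's two-point bound gives it otherwise.

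*The second term.* We construct a prior under which a factor of $\Sigma$ cannot be distinguished from a factor created by the dependence. Put $\eta=c_0\min(b/n,1/t)$, where $c_0\le1/4$ is chosen below. Let $x,x'\in\mathbb R^n$, $y,y'\in\mathbb R^d$, $\zeta\in\mathbb R$ and $(\xi_{ij})$ be independent standard Gaussian. Put $\beta=\sqrt\eta\,\zeta$ and
$$\widetilde Z_{ij}=\xi_{ij}+\sqrt\eta\,x_i'y_j+\sqrt\eta\,x_i(y_j'+\beta y_j),\qquad X_{ij}=I(\widetilde Z_{ij}>0).$$
Given $(x,y)$, the array $\widetilde Z$ is centered Gaussian with covariance $(I_n+\eta xx^T)\otimes(I_d+\eta yy^T)$. Standardizing its entries does not change $X$. So $X$ follows a separable model whose matrices $A(x)$ and $\Sigma(y)$ are the correlation matrices of these two factors. They satisfy
$$\|A(x)\|_2\le1+\eta|x|^2,\qquad\|A(x)\|_F^2\le n+\eta^2|x|^4,\qquad\|\Sigma(y)-I_d\|_{(s)}\le\eta\max_{|S|=s}|y_S|^2.$$
We have $2\le b\le a$, $n\le a^2/2$ and $E\max_S|y_S|^2\le Ct$. By Markov's inequality, the model lies outside $\mathcal P_s(a,b)$ with prior probability at most $Cc_0$.

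Now condition on $(y,y',\zeta)$ instead, and let $Y$ be the $d\times2$ matrix with columns $y,y'$. Define
$$N=\begin{pmatrix}1+\beta^2&\beta\\\beta&1\end{pmatrix},\qquad O=\frac1{\sqrt{4+\beta^2}}\begin{pmatrix}\beta&2\\2&-\beta\end{pmatrix}.$$
The rows of $\widetilde Z$ are then independent centered Gaussian vectors with covariance $I_d+\eta YNY^T$. The matrix $O$ is orthogonal and commutes with $N$. Hence the map $(Y,\zeta)\mapsto(YO,\zeta)$ preserves both the law of $(Y,\zeta)$ and the conditional law of $X$.

With $y^*=(\beta y+2y')/\sqrt{4+\beta^2}$, the pairs $(y,X)$ and $(y^*,X)$ therefore have the same law. For every estimator and every $z>0$, the triangle inequality gives
$$2P\big(\|\widetilde\Sigma-\Sigma(y)\|_{(s)}\ge z/2\big)\ge P\big(\|\Sigma(y)-\Sigma(y^*)\|_{(s)}\ge z\big).\tag{15}$$

Condition on $\zeta$, with $|\zeta|\le1$. The pairs $(y_j,y_j^*)$ are independent standard bivariate normal, with correlation at most $1/4$ in magnitude. Put $u=\sqrt{\log(ed/s)}\ge1$, and call $j$ *good* if $u\le y_j\le2u$ and $|y_j^*|\le u/2$. Each index is good with probability at least $ce^{-u^2}\ge c_1s/d$.

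With probability bounded below by an absolute constant, there are at least $\max(2,c_1s/4)$ good indices. This follows from Chebyshev's inequality if $c_1s\ge8$. Otherwise it follows by finding one good index in each half of $\{1,\dots,d\}$.

Since $\eta u^2\le1$, any two distinct good indices satisfy
$$\Sigma(y)_{jk}-\Sigma(y^*)_{jk}\ge\frac{\eta u^2}{1+\eta u^2}-\frac{\eta u^2}4\ge\frac{\eta u^2}4.$$
Take $s$ good indices, or all of them if there are fewer, and evaluate the quadratic form at the unit vector that is constant on them. This gives $\|\Sigma(y)-\Sigma(y^*)\|_{(s)}\ge c\,\eta su^2=c\,\eta t$.

For $z=c\,\eta t$, the right side of (15) is thus at least an absolute constant $p_0$ that does not depend on $c_0$. Choose $c_0$ so that $Cc_0\le p_0/4$. Then some model in $\mathcal P_s(a,b)$ has error at least $z/2$ with probability at least $p_0/4$. Since $\eta t=c_0\min(bt/n,1)$, the proof is complete. □

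### A.6 Proofs of the Corollaries

*Proof of Corollary 3.1.* Take $s=2$ and $t=2\log(ed/2)$, which lies in $[\log d,3\log d]$, and note that $\|\Sigma\|_{(2)}\le2$. If $r_2(t)\le c$, apply Theorem 3.1. Otherwise use $\|\widehat R-\Sigma\|_{\max}\le1+\sqrt2$. □

*Proof of Corollary 4.1.* We follow Cai et al. (2011). On the event of Corollary 3.1, $\Omega$ is feasible. The program separates over columns, so each column of the minimizer $\widehat\Theta$ has $\ell_1$ norm at most $K$. The identity
$$\widehat\Theta-\Omega=\Omega\{(\Sigma-\widehat R)\widehat\Theta+(\widehat R\widehat\Theta-I_d)\}$$
gives $\|\widehat\Theta-\Omega\|_{\max}\le2K\lambda$. Symmetrization preserves this bound, and the statement on the graph follows. □

*Proof of Corollary 4.2.* We follow Vu and Lei (2012). Let $\theta$ be the angle between $\widehat v_1$ and $v_1$. The matrix $Q=\widehat v_1\widehat v_1^T-v_1v_1^T$ is supported on an $s\times s$ principal block and has nuclear norm $2|\sin\theta|$. Since $\operatorname{Tr}(\widehat RQ)\ge0$,
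$$(\lambda_1-\lambda_2)\sin^2\theta\le-\operatorname{Tr}(\Sigma Q)\le\operatorname{Tr}\{(\widehat R-\Sigma)Q\}\le2|\sin\theta|\,\|\widehat R-\Sigma\|_{(s)}.$$
Now apply Theorem 3.1 with $\|\Sigma\|_{(s)}\le\lambda_1$. □

## References

Adamczak, R. and Wolff, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields* 162.

Beran, J. and Ghosh, S. (1991). Slowly decaying correlations, testing normality, nuisance parameters. *J. Amer. Statist. Assoc.* 86.

Breuer, P. and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. *J. Multivariate Anal.* 13.

Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280. arXiv:1306.2410.

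Dehling, H. and Taqqu, M. S. (1989). The empirical process of some long-range dependent sequences with an application to U-statistics. *Ann. Statist.* 17.

Dirksen, S., Maly, J. and Rauhut, H. (2022). Covariance estimation under one-bit quantization. *Ann. Statist.* 50.

Düker, M.-C., Lund, R. and Pipiras, V. (2024). High-dimensional latent Gaussian count time series: concentration results for autocovariances and applications. *Electron. J. Stat.* 18. arXiv:2301.00491.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.

Fan, J., Liu, H., Ning, Y. and Zou, H. (2017). High dimensional semiparametric latent graphical model for mixed data. *J. R. Stat. Soc. B* 79. arXiv:1404.7236.

Feng, H. and Ning, Y. (2019). High-dimensional mixed graphical model with ordinal data: parameter estimation and statistical inference. *AISTATS*.

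Göbler, K., Drton, M., Mukherjee, S. and Miloschewski, A. (2024). High-dimensional undirected graphical models for arbitrary mixed data. *Electron. J. Stat.* 18.

Han, F. and Liu, H. (2017). Statistical analysis of latent generalized correlation matrix estimation in transelliptical distribution. *Bernoulli* 23.

Huang, J. and Tao, W. (2026). A Khintchine type inequality for non-independent random variables. arXiv:2610.15959.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49. arXiv:1006.3028.

Lévy-Leduc, C., Boistard, H., Moulines, E., Taqqu, M. S. and Reisen, V. A. (2011). Asymptotic properties of U-processes under long-range dependence. *Ann. Statist.* 39.

Liu, H., Han, F., Yuan, M., Lafferty, J. and Wasserman, L. (2012). High-dimensional semiparametric Gaussian copula graphical models. *Ann. Statist.* 40.

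Milesis, D. and Zheng, G. (2026). $L^p$ maximal inequalities for Gaussian subordination with applications to Breuer–Major–Donsker principles. arXiv:2610.09404.

Mitra, R. and Zhang, C.-H. (2014). Multivariate analysis of nonparametric estimates of large correlation matrices. arXiv:1403.6195.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Vu, V. and Lei, J. (2012). Minimax rates of estimation for sparse PCA in high dimensions. *AISTATS*.

Wegkamp, M. and Zhao, Y. (2016). Adaptive estimation of the copula correlation matrix for semiparametric elliptical copulas. *Bernoulli* 22.

Xue, L. and Zou, H. (2012). Regularized rank-based estimation of high-dimensional nonparanormal graphical models. *Ann. Statist.* 40.

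Yoon, G., Carroll, R. J. and Gaynanova, I. (2020). Sparse semiparametric canonical correlation analysis for data of mixed types. *Biometrika* 107.

Zhai, P. S., Kolar, M. and Wu, W. B. (2026). Simultaneous inference for covariance and precision matrices of long-range dependent time series. arXiv:2604.16219.

Zhou, S. (2014). Gemini: graph estimation with matrix variate normal instances. *Ann. Statist.* 42.

Zou, G. and Vershynin, R. (2026). On the subgaussianity of quantized linear maps: an AI-assisted note. arXiv:2605.27563.
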